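# Nearly optimal deterministic evaluation complexity for convex programs under a sufficient condition for self-concordance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Den Hertog, Jarre, Roos and Terlaky gave a third-derivative condition, with a parameter $\beta$, under which the logarithmic barrier function of a convex program is self-concordant. For $n$ nonnegative variables and $m$ convex constraints, barrier methods then need $O(\sqrt{m+\beta^2n})$ evaluations of the problem functions and their first two derivatives per digit of accuracy. We reduce this to $\min\{d,\beta^{1/2}(nd)^{1/4}\}$, up to factors polylogarithmic in $n$, $m$ and $\beta$. Here $d\le n$ is the dimension left by the equality constraints. We assume that the condition holds, with $\beta\ge1$, throughout the polyhedron defined by the linear constraints, and that a point near the central path is given. For bounded $m$ the arithmetic per evaluation is that of polylogarithmically many Newton steps. In general it is larger by a factor $\sqrt{m+1}$. No deterministic method can improve the dependence of the evaluation count on $n$, $d$ and $\beta$ by more than polylogarithmic factors.

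*Keywords:* Interior-point method; Self-concordance; Compatibility; Volumetric barrier; Cutting planes; Oracle complexity

## 1. Introduction

Polynomial bounds for barrier methods rest on the self-concordance theory of Nesterov and Nemirovsky [15]. Den Hertog, Jarre, Roos and Terlaky [5] brought many classes of programs into this theory through the condition

$$|\nabla^3f(x)[h,h,h]|\le\beta\,h^T\nabla^2f(x)h\,\|X^{-1}h\|,\tag{1}$$

where $X=\mathrm{diag}(x)$ and the norm is Euclidean. Their main result [5, Lemma 2] states that (1) makes $f(x)-\sum\ln x_i$ and $-\ln(t-f(x))-\sum\ln x_i$ self-concordant with constant $1+\beta/3$. Glineur [8] lowered this constant. Its order cannot be lowered: for $f(x)=x^{2-\beta}$ with $\beta>2$, the point where $x^2f''(x)=2$ forces a constant of at least $(\beta+1)/\sqrt{27}$ for the first function. We show that the complexity bound obtained from (1) can nevertheless be improved.

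The programs considered are

$$(\mathcal{CP})\qquad\min\{f_0(x):\ f_j(x)\le0,\ j=1,\dots,m,\ Ax=b,\ x\ge0\}.$$

Let $\mathcal P=\{x\in\mathbb R^n:x>0,\ Ax=b\}$, $\mathcal L=\ker A$ and $d=\dim\mathcal L\ge1$. Let $\mathcal F^0=\{x\in\mathcal P:f_j(x)<0,\ j\ge1\}$ and $f^*=\inf_{\mathcal F^0}f_0$. We make two assumptions.

* **(A1)** The functions $f_0,\dots,f_m$ are convex and $C^3$ on $\mathcal P$. They satisfy (1), with a known $\beta\ge1$, for all $x\in\mathcal P$ and $h\in\mathcal L$.
* **(A2)** For a given $\mu_0>0$, the function $f_0/\mu_0-\sum_{j\ge1}\ln(-f_j)-\sum_i\ln x_i$ attains its minimum on $\mathcal F^0$. At a given point $x^0\in\mathcal F^0$ it exceeds this minimum by at most $1/10$.

An *evaluation* returns the values, gradients and Hessians of $f_0,\dots,f_m$ at one point of $\mathcal P$. Put

$$K=\min\{d,\ \beta^{1/2}(nd)^{1/4}\},\qquad N=n+m+\beta+1,\qquad L=\ln N.$$

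**Theorem 1.** *Under (A1) and (A2), for every $\epsilon>0$ a deterministic method finds $x\in\mathcal F^0$ with $f_0(x)\le f^*+\epsilon$ in*
$$O\big(KL^5\ln(N+\mu_0/\epsilon)\big)$$
*evaluations. It uses $K\sqrt{m+1}\,(n+m)n^2L^{O(1)}\ln(N+\mu_0/\epsilon)$ further operations on real numbers, counting $\exp$ and $\ln$ as operations.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $2\le d\le n$ and $\beta\ge1$. Every deterministic method needs at least $\lfloor cK/\ln^6n\rfloor$ evaluations to reach $\epsilon=1$ on some instance with $n$ variables, dimension at most $d$ and $m=0$ that satisfies (A1) and (A2) with $\mu_0=10n$.*

The best earlier bounds known to us under (1) are the following, per digit of accuracy.

* Giving $-\sum\ln x_i$ the weight $\beta^2$ yields $O(\sqrt{m+\beta^2n})$ Newton steps [15]. Each costs one evaluation and $O((n+m)n^2)$ operations.
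* Cutting-plane methods need $O(d)$ evaluations [18].

Compared with the first bound, Theorem 1 replaces $\beta$ by $\beta^{1/2}$ and $n^{1/2}$ by $(nd)^{1/4}$, and $m$ enters the evaluation count only through logarithms. The last two gains persist for constant $\beta$.

For linear programming, the volumetric barrier gives $O((nd)^{1/4})$ iterations per digit [1,18], and the Lee–Sidford barrier gives about $\sqrt d$ [11]. Such barriers also handle objectives that satisfy (1) in the maximum norm. However, (1) implies that stronger condition only with the parameter $\beta\sqrt n$.

The proofs draw on several known ideas.

* Minimization over small balls was accelerated in [4]; see also [6]. Those papers implement it for locally stable Hessians, which (1) does not provide, as $x_1^2/x_2$ shows.
* The alternative between a descent step and a cut comes from accelerated level methods [10].
* The fact that a set of small mean width admits few deep cuts goes back to the Steiner point estimates of [2]. This geometry has recently been exploited for first-order methods on $l_1$-balls [3,12,13].
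* Our cutting rule is a penalized form of the method of inscribed ellipsoids [17], smoothed as in [11].

Section 2 contains two general lemmas. Section 3 reduces $(\mathcal{CP})$ to a sequence of centering problems, which are solved in Sections 4–6. Section 7 proves the lower bound, and Section 8 returns to the classes treated in [5].

We write $e$ for the all-one vector. The notation $a\preceq a'$ means $a\le N^Ca'$ for an absolute constant $C$.

## 2. Some general lemmas

Let the columns of $Z$ be a basis of $\mathcal L$. The volumetric barrier of Vaidya [18] and its hybrid version are

$$V(x)=\tfrac12\ln\det(Z^TX^{-2}Z),\qquad B(x)=V(x)-\frac dn\sum_i\ln x_i.$$

Let $\sigma_i(x)$ be the $i$th diagonal entry of the orthogonal projector onto $X^{-1}\mathcal L$, and put $\omega_i(x)=\sigma_i(x)+d/n$. Then $0\le\sigma_i\le1$, $\sum\sigma_i=d$ and $\sum\omega_i=2d$. The following facts are standard.

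**Lemma 1.** *Let $x,u\in\mathcal P$.*

(a) *$V$ is convex and satisfies (1) with parameter $38$. Moreover, $\nabla V(x)^Th=-\sum\sigma_i(x)h_i/x_i$.*

(b) *$V(u)\ge V(x)-\sum\sigma_i(x)\ln(u_i/x_i)$.*

(c) *If $x/2\le u\le2x$, then $\sigma_i(u)\le16\sigma_i(x)$ for all $i$.*

**Proof.** After a diagonal scaling and a change of basis, $x=e$ and $Z^TZ=I$. Put $H_k=Z^T\mathrm{diag}(h)^kZ$. The first three derivatives of $V$ in the direction $h$ are
$$-\mathrm{tr}H_1,\qquad3\,\mathrm{tr}H_2-2\,\mathrm{tr}H_1^2,\qquad-12\,\mathrm{tr}H_3+18\,\mathrm{tr}H_1H_2-8\,\mathrm{tr}H_1^3.$$
Since $\mathrm{tr}H_1^2\le\mathrm{tr}H_2$, the second is at least $\mathrm{tr}H_2$. The third is at most $38\|h\|_\infty\mathrm{tr}H_2$ in absolute value. This gives (a).

If $y$ is a unit eigenvector of $Z^T\mathrm{diag}(u)^{-2}Z$, its eigenvalue is the convex combination $\sum_i(Zy)_i^2u_i^{-2}$. Apply the concavity of $\ln$ and sum over an orthonormal eigenbasis to get (b).

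Part (c) follows from $\sigma_i(x)=x_i^{-2}\,[Z(Z^TX^{-2}Z)^{-1}Z^T]_{ii}$. □

The next lemma turns accuracy in function value into a bound on the feasible set.

**Lemma 2.** *On a convex set $\mathcal D$, let $g$ be convex and let $s_k$ be finitely many positive concave functions. Let $w_k>0$ and $W=\sum w_k$. Suppose that $\bar x$ minimizes $g-\sum w_k\ln s_k$, and that the value at $x$ exceeds the minimum by at most $\min_kw_k/10$. Then $\frac12\le s_k(x)/s_k(\bar x)\le2$ for all $k$, and*
$$g(x)+\frac12\sum_kw_k\frac{s_k(u)}{s_k(x)}\le g(u)+2W\qquad\text{for all }u\in\mathcal D.$$

**Proof.** Comparing $\bar x$ with $\bar x+t(u-\bar x)$ and letting $t\downarrow0$ gives
$$g(u)\ge g(\bar x)+\sum w_k\big(s_k(u)/s_k(\bar x)-1\big).\tag{2}$$
Put $t_k=s_k(x)/s_k(\bar x)$. Taking $u=x$ shows that $\sum w_k(t_k-1-\ln t_k)\le\min w_k/10$, so $t_k\in[\frac12,2]$. Hence $g(x)\le g(\bar x)+W/10+W\ln2\le g(\bar x)+W$. Insert this and $s_k(\bar x)\le2s_k(x)$ into (2). □

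## 3. The centering problem

Let $\alpha=1/(n+m)$ and $\mu_1=2\mu_0/\alpha$. We follow a sequence of merit functions
$$g(u)=1+\frac{f_0(u)-f^*}{\mu}+\lambda\sum_i\omega_i(x^0)\frac{u_i}{x_i^0}.$$
The sequence starts with $\mu=\mu_1$ and $\lambda=1$. First $\lambda$ is halved until $\lambda\le\alpha/8$. Then $\lambda$ is set to zero. From then on, $\mu$ is repeatedly multiplied by $3/4$.

For $x\in\mathcal F^0$ define the concave function
$$\ell_x(u)=\sum_i\omega_i(x)\frac{u_i}{x_i}+\alpha\sum_{j\ge1}\frac{f_j(u)}{f_j(x)}.$$

**Definition.** A point $x\in\mathcal F^0$ is *central* for $g$ if $g(x)\le27d$ and $\ell_x(u)\le32g(u)+1600d$ for all $u\in\mathcal F^0$.

**Lemma 3.** *The value $f^*$ is finite, and $x^0$ is central for the first merit function. Consecutive merit functions $g$ and $g'$ satisfy*
$$g/2\le g'\le4g/3\ \text{ on }\mathcal F^0,\qquad\inf_{\mathcal F^0}g'\le4d.\tag{3}$$

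**Proof.** Lemma 2 with unit weights gives $f_0(x^0)-f^*\le\mu_1$ and, for $u\in\mathcal F^0$,
$$\alpha\Big(\sum_i\frac{u_i}{x_i^0}+\sum_{j\ge1}\frac{f_j(u)}{f_j(x^0)}\Big)\le4\Big(1+\frac{f_0(u)-f^*}{\mu_1}\Big).$$
Thus $g(x^0)\le2+2d\le4d$ as long as $\mu=\mu_1$, and $\ell_{x^0}\le4g$ for the first merit function. Since $\omega_i\le2$, the same inequality shows that the linear term is at most half of $g$ when $\lambda\le\alpha/8$. Finally, $\inf g=1$ when $\lambda=0$. These observations give all the claims. □

A central point satisfies $f_0(x)-f^*\le27d\mu$. It is therefore enough to pass from one central point to the next $O(\ln(N+\mu_0/\epsilon))$ times.

**Until the end of Section 6 we fix one such passage, from $g$ to $g'$.** Scale the variables and the constraints so that the point central for $g$ is $e$, and $f_j(e)=-1$ for $j\ge1$. This affects neither (1) nor centrality. Write $\sigma_i=\sigma_i(e)$ and $\omega_i=\omega_i(e)$.

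Let $q_0=8\ln(75n^2)$ and $E(v)=\frac1n\sum_i\exp(q_0(\frac12-v_i))$. Put $F_j=f_j$ for $j\ge1$, and
$$F_0=g'+B+E-(g'+B+E)(e).$$
The unknown $f^*$ cancels in $F_0$. For $t\in\mathbb R^m$ define
$$\Pi(t)=\min\Big\{400d\,\nu-\alpha\sum_j\ln(\nu-t_j):\ \nu\ge0,\ \nu\ge t_j+\tfrac12\text{ for all }j\Big\}.$$
This function is convex and nondecreasing, and the minimum is attained at the smallest admissible $\nu$. The *centering problem* is to minimize on $\mathcal P$ the finite convex function
$$F=F_0+\Pi(F_1,\dots,F_m).$$
Note that $F(e)=0$. We also use
$$\nu(v)=\max\{0,F_1(v)+\tfrac12,\dots,F_m(v)+\tfrac12\},\qquad\tilde\ell(v)=\sum_i\omega_iv_i+\alpha\sum_{j\ge1}(\nu(v)-F_j(v)).$$

**Lemma 4.** *For all $v\in\mathcal P$,*
$$F(v)\ge\tilde\ell(v)/128+E(v)+300d\,\nu(v)-75d.\tag{4}$$

**Proof.** The function $\chi=g'-\ell_e/64$ is convex on $\mathcal P$. By centrality and (3), $\chi\ge-25d$ on $\mathcal F^0$ and $\chi(e)\le36d$. Let $\nu=\nu(v)$. The point $e+(v-e)/(1+\nu)$ lies in $\mathcal F^0$, so convexity gives $\chi(v)-\chi(e)\ge-61d(1+\nu)$. Since $\ell_e(v)\ge\tilde\ell(v)-\nu$ and $\ell_e(e)\le3d$,
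$$g'(v)-g'(e)\ge\tilde\ell(v)/64-62d(1+\nu).$$
Lemma 1(b) and the inequality $\ln t\le t/128+4$ give
$$B(v)-B(e)-\alpha\sum_{j\ge1}\ln(\nu-F_j(v))\ge-\tilde\ell(v)/128-12d.$$
Add these two inequalities and use $E(e)\le1$. □

Let $S=\{v\in\mathcal P:F(v)\le0\}$. By (4), every $v\in S$ satisfies
$$v\ge\tfrac38e,\qquad\nu(v)\le\tfrac14,\qquad\sum_i\omega_iv_i\le9600d.\tag{5}$$
So $S$ is a compact subset of $\mathcal F^0$, and $F$ has a minimizer $\bar v\in S$. Put $G=F-F(\bar v)$. Then $G\le75d$ on $S$.

**Lemma 5.** *If $v\in S$ and $G(v)\le\alpha/10$, then $v$ is central for $g'$.*

**Proof.** On $\mathcal D=\{(w,\nu):w\in\mathcal P,\ \nu\ge\nu(w)\}$, the point $(\bar v,\nu(\bar v))$ minimizes
$$g'(w)+E(w)+400d\,\nu+B(w)-\alpha\sum_{j\ge1}\ln(\nu-F_j(w)).$$
Replace $B(w)$ by $B(\bar v)-\sum\omega_i(\bar v)\ln(w_i/\bar v_i)$. By Lemma 1 this is a convex minorant of $B$ with the same value and gradient at $\bar v$. Hence the same point remains a minimizer, and the excess at $(v,\nu(v))$ does not grow.

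Now Lemma 2 applies, with $W\le3d$ and all weights at least $\alpha$. Together with Lemma 1(c) it gives $\omega_i(\bar v)\ge\omega_i(v)/16$. By (5) we also have $\nu(v)-F_j(v)\le2|F_j(v)|$.

For $u\in\mathcal F^0$, use the test point $((e+u)/2,0)\in\mathcal D$, at which $E\le1$. We obtain
$$g'(v)+\ell_v(u)/64\le\tfrac12g'(e)+\tfrac12g'(u)+7d\le\tfrac12g'(u)+25d.$$
Both requirements of the definition follow, because $g'(v)>0$ and $\inf g'\le4d$. □

## 4. The ball problem

Let $\Omega=\{v\in\mathcal P:v\ge e/4\}$, $M=\max\{4\beta,152,q_0\}$ and $r=1/(4M)$. Thus $r<1/600$ and $1/r=O(\beta L)$. By (A1) and Lemma 1, each of $F_0,\dots,F_m$ satisfies
$$|\nabla^3F_j(v)[h,h,h]|\le M\|h\|\,h^T\nabla^2F_j(v)h\qquad(v\in\Omega,\ h\in\mathcal L).$$
Integration gives the following property.

> (S) On a segment in $\Omega$ of length at most $2r$, the second derivative of $F_j$ along the segment varies by at most a factor 2.

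We will have to minimize $F$ near points where it may be very large. To keep such values out of the complexity bound, put $\Xi(v)=1+\max_{0\le j\le m}|F_j(v)|$. Then
$$\Xi\preceq1+G\preceq\Xi\qquad\text{on }\mathcal P.\tag{6}$$
Indeed, (4) gives $\nu\preceq1+G$ and $\frac12\le\nu-F_j\preceq1+G$ for $j\ge1$. This bounds $|F_j|$ and $|\Pi|$, and hence $|F_0|$. The second relation follows from the definition of $F$. Since $G$ is convex, (6) has a useful consequence.

> (C) On any segment, $\Xi$ is $\preceq$ the larger of its two end values.

On $\mathcal L$ define the norm $\|h\|_H=(h^THh)^{1/2}$, where
$$H=I+\sum_{j=0}^m\big(\nabla^2F_j(e)+\nabla F_j(e)\nabla F_j(e)^T\big).$$

**Lemma 6.** (a) *There is $R=N^{O(1)}$ such that $\|v-e\|_H\le R$ on $S$.*

(b) *If $y,u\in\Omega$, $\|y-u\|\le r$ and $\|y-e\|_H\preceq1$, then $\Xi(y)\preceq\Xi(u)$.*

**Proof.** We begin with an extrapolation rule. Let $v,v+h\in\Omega$, $\|h\|\le r$ and $0<t\le1$. If $\Xi(v)\le\Theta$ and $\Xi(v+th)\le\Theta$, then for all $j$
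$$|\nabla F_j(v)^Th|+h^T\nabla^2F_j(v)h\preceq\Theta/t^2,\qquad\Xi(v+h)\preceq\Theta/t^2.\tag{7}$$
To see this, let $\gamma(s)=F_j(v+sh)$. By (C), $|\gamma|\preceq\Theta$ on $[0,t]$. The second difference at $0,t/2,t$ shows that $\gamma''\preceq\Theta/t^2$ at some point, and hence on $[0,1]$ by (S). The mean value theorem gives $|\gamma'|\preceq\Theta/t$ at some point. Integrating proves (7).

Put $\mathcal N(h)=\max_j(|\nabla F_j(e)^Th|+h^T\nabla^2F_j(e)h)$. Let $u\in\Omega$ with $\|u-e\|\preceq1$. Apply (C) and (7), with $t=1$, to the initial piece of $[e,u]$ of length $\min\{r,\|u-e\|\}$. This gives $\mathcal N(u-e)\preceq\Xi(u)$. Together with (5) and (6), it proves (a).

For (b), let $h=y-u$. Then
$$\mathcal N(h)\le2\mathcal N(y-e)+2\mathcal N(u-e)\preceq\Xi(u).$$
By (S) and Taylor's formula, $\Xi(e+h)\le2+\mathcal N(h)\preceq\Xi(u)$.

Put $s=r/(2+2\|u-e\|)$, so that $1/s\preceq1$, and let $p=u+s(e-u)$. Since $p\in[u,e]$ and $p+sh\in[u,e+h]$, properties (C) and (7) give $\Xi(p+h)\preceq\Xi(u)$. The point $p'=y+2s(e-u)$ lies on $[p+h,e+h]$, so $\Xi(p')\preceq\Xi(u)$. Finally, $p+h$ is the midpoint of $[p',y]$, and (7) with $t=1/2$ gives $\Xi(y)\preceq\Xi(u)$. □

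We use the following form of the classical path-following bound [16, Theorem 2.4.1]. Let a convex body $\mathcal K$ have a self-concordant barrier with parameter $\vartheta$. Let $p_0$ satisfy $p_0-\varsigma(p-p_0)\in\mathcal K$ for all $p\in\mathcal K$. Starting from $p_0$, a linear function can be minimized over $\mathcal K$, to within a fraction $\xi$ of its range, in $O(\sqrt\vartheta\ln(\vartheta/(\varsigma\xi)))$ Newton steps.

**Lemma 7.** *Suppose that $\mathcal B=\{u\in y+\mathcal L:\|u-y\|\le r\}$ lies in $\Omega$. Let $0<\xi\le1$ with $1/\xi\preceq1$. Then a point $u\in\mathcal B$ with*
$$F(u)\le\min_{\mathcal B}F+\xi\,\Xi(y)$$
*can be found with $O(L)$ evaluations and $O(\sqrt{m+1}\,(n+m)n^2L^2)$ operations.*

**Proof.** Let $w^*$ minimize $F$ on $\mathcal B$, and start with $u=y$. At the current point $u$ form the models
$$\hat F_j(u+h)=F_j(u)+\nabla F_j(u)^Th+h^T\nabla^2F_j(u)h.$$
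By (S), $\hat F_j\ge F_j$ on $\mathcal B$, while the same expression with the quadratic term divided by 4 is at most $F_j$. Consequently $w'=u+\frac14(w^*-u)$ satisfies
$$\hat F_j(w')\le\tfrac34F_j(u)+\tfrac14F_j(w^*).\tag{8}$$
Consider the explicit problem of minimizing $t_0+400d\,\nu+\alpha\sum_{j\ge1}t_j$ subject to
$$w\in\mathcal B,\quad\hat F_0(w)\le t_0\le\Theta,\quad0\le\nu\le\Theta,\quad\tfrac12\le s_j\le\nu-\hat F_j(w),\quad-\ln s_j\le t_j\le\Theta.\tag{9}$$
Its objective is at least $F(w)$ at every feasible point.

Assume inductively that $F(u)-F(w^*)\le G(y)+\Xi(y)$. Then $\Xi(u),\Xi(w^*)\preceq\Xi(y)$ by (6). By (7) and (8), we can take $\Theta=N^C\Xi(y)\ge16$, with $C$ absolute, such that $|\hat F_j(y)|\le\Theta/8$ and $\hat F_j(w')\le\Theta/8$ for all $j$. Since $\Pi$ is convex and nondecreasing, (8) shows that the optimal value of (9) is at most $\frac34F(u)+\frac14F(w^*)$.

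Solve (9) with error at most $\xi\,\Xi(y)/8$, and let $u^+$ be the resulting $w$. Then
$$F(u^+)-F(w^*)\le\tfrac34\big(F(u)-F(w^*)\big)+\xi\,\Xi(y)/8.$$
This maintains the inductive assumption. Since $G(y)\preceq\Xi(y)$, a total of $O(L)$ rounds suffices.

It remains to bound the cost of (9). On its feasible set $F(w)\preceq\Theta$, and hence $\Xi(w)\preceq\Theta$. As $\hat F_j\ge F_j$, all the quantities $|\hat F_j(w)|$, $|t_j|$, $s_j$ and $\nu$ are $\preceq\Theta$ there.

Let $p_0$ have $w=y$, all $t_j=\nu=\Theta/2$, and all $s_j=\Theta/8$. A quadratic polynomial bounded by $a$ on $[0,1]$ has coefficients $O(a)$. So for some $\varsigma$ with $1/\varsigma\preceq1$ and every feasible $p$, moving from $p_0$ to $p_0-\varsigma(p-p_0)$ changes each of the above quantities by at most $\Theta/16$. This move preserves feasibility.

The standard barriers for the constraints in (9) have total parameter $O(m+1)$ [15]. Thus $O(\sqrt{m+1}\,L)$ Newton steps suffice. After eliminating the pairs $(s_j,t_j)$, each costs $O((n+m)n^2)$ operations. □

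## 5. The localization problem

The next lemma bounds the number of deep cuts that $S$ can survive. It uses no evaluations. Fix $\gamma>0$ with $1/\gamma\preceq1$, and put
$$\kappa=\sqrt{n/d}\,/\gamma,\qquad\bar J=15000\,d\ln(1+\kappa)+2.$$

**Lemma 8.** *There are an integer $\bar k=O(L^2\bar J)$ and a deterministic rule with the following properties. For $k=1,\dots,\bar k$, the rule proposes a point $z^k\in e+\mathcal L$ and then receives an arbitrary nonzero vector $c^k\in\mathcal L$.*

(a) *Each proposal satisfies $z^k\ge-\gamma e$ and $\|z^k-e\|_H\preceq1$.*

(b) *No $v\in S$ satisfies $(c^k)^T(v-z^k)\ge2\gamma\|c^k\|$ for all $k\le\bar k$.*

(c) *The total work is $\bar Jn^3L^{O(1)}$ operations.*

**Proof.** *The potential.* We keep a list of affine functions $s_k$ on $e+\mathcal L$, with gradients $c_k\in\mathcal L$ and weights $w_k$. Initially it contains, for each $i$ with $\sigma_i>0$,
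$$s_i(z)=z_i+\gamma\sqrt{\sigma_i},\qquad w_i=\sigma_i+1/n.$$
Coordinates with $\sigma_i=0$ are identically 1. Note that $\|c_i\|^2=\sigma_i$ and that $\sum_ic_ic_i^T$ is the identity on $\mathcal L$. Each vector received will add one function of weight 1. Sums over $i$ refer to the initial list, and sums over $k$ to the current list.

For $z$ with all $s_k(z)>0$, and an invertible map $T$ of $\mathcal L$, put $\rho_k=\|T^Tc_k\|/s_k(z)$ and
$$J(z,T)=-\ln|\det T|+\frac1q\sum_kw_k\rho_k^q+\sum_i\sigma_i\frac{s_i(z)}{s_i(e)}+\frac{\|z-e\|_H^2}{R^2}-J_0,$$
where $J_0=d+d/q+\sum_i\sigma_i\ln(\sqrt{\sigma_i}/s_i(e))$.

With the absolute constant $c_*\in(0,1]$ of (13) below, let $\tau=c_*/(9q)$ and $\bar k=\lfloor4q\bar J/\tau\rfloor+1$. Since $\bar J\preceq1$, we can choose $4\le q=O(L)$ so that
$$2^q\ge\max\{6qn\bar J,\ 4(d+1+\bar k),\ 4/\tau\}.\tag{10}$$

*Global bounds.* By the concavity of $\ln$,
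$$\ln|\det T|=\tfrac12\sum_ic_i^T\ln(TT^T)c_i\le\sum_i\sigma_i\ln(\|T^Tc_i\|/\sqrt{\sigma_i}).$$
Using $\rho^q/q-\ln\rho\ge1/q$ and $t-\ln t\ge1$, we get
$$J(z,T)\ge\frac1{qn}\sum_k\rho_k^q+\frac{\|z-e\|_H^2}{R^2}.\tag{11}$$
For $v\in S$ we have $\rho_i(v,\gamma I)\le1$. So, for the initial list,
$$J(v,\gamma I)\le\sum_i\sigma_i\ln\Big(1+\frac1{\gamma\sqrt{\sigma_i}}\Big)+\sum_i\frac{\sigma_iv_i}{1+\gamma\sqrt{\sigma_i}}+2\le\bar J.\tag{12}$$
Here the first sum is at most $d\ln(1+\kappa)$, by Jensen's inequality and $\sum\sqrt{\sigma_i}\le\sqrt{nd}$. The second is at most $9600d\min\{1,\kappa\}$, by (5) and $\sqrt{\sigma_id/n}\le\omega_i$.

*Local bounds.* Let $h\in\mathcal L$, and let $\Delta$ be a symmetric map of $\mathcal L$. Normalize the pair by
$$\|h\|^2+\|Th\|_H^2/R^2+\|\Delta\|_F^2=1.$$
Put $\psi(t)=J(z+tTh,\,T\exp(t\Delta))$, and let $\delta$ be the maximum of $|\psi'(0)|$ over all such pairs. Since $J$ depends on $T$ only through $TT^T$, every value of $J$ is taken on one of these curves.

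Along a curve, let $a_k$ be the unit vector in the direction of $\exp(t\Delta)T^Tc_k$. Put $\zeta_k=a_k^T\Delta a_k$, $\eta_k=c_k^TTh/s_k$ and $\pi_k=w_k\rho_k^q$. Then $(\ln\rho_k)'=\zeta_k-\eta_k$, and
$$\psi''=\sum_k\pi_k\big[q(\zeta_k-\eta_k)^2+2(\|\Delta a_k\|^2-\zeta_k^2)+\eta_k^2\big]+2\|Th\|_H^2/R^2.$$
The bracket lies between $\frac13$ and $3q$ times $\|\Delta a_k\|^2+\eta_k^2$. In particular, $\psi$ is convex.

Suppose that $J(z,T)\le6\bar J$. By (10) and (11), all $\rho_k\le2$ at $t=0$, and there $\eta_k=\rho_ka_k^Th$. So for $|t|\le1/q$ the curve stays in the domain. On this interval $\pi_k$, $\eta_k^2$ and $\|\Delta a_k\|^2$ change by at most absolute factors.

At $t=0$ put $Y=\sum\pi_ka_ka_k^T$. The gradient with respect to $\Delta$ is $Y-I$, so $\|Y-I\|_F\le\delta$. Moreover, $\sum\pi_k\|\Delta a_k\|^2=\mathrm{tr}(\Delta^2Y)$ and
$$\tfrac14\big(h^TYh-\tfrac14\|h\|^2\big)\le\sum_k\pi_k\eta_k^2\le4h^TYh.$$
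The left inequality holds because, by (10), the $\pi_k$ with $\rho_k<\frac12$ sum to at most $\frac14$. Hence there are absolute constants $0<c_*\le1\le C_*$ such that, for $|t|\le1/q$,
$$\psi''(t)\le C_*q(1+\delta),\qquad\text{and}\qquad\psi''(t)\ge c_*\ \text{ if }\delta\le\tfrac12.\tag{13}$$
We draw two conclusions.

(i) If $\delta\ge\tau$, a step of length $t=\tau/(2C_*q)$ in the steepest direction lowers $J$ by at least $\delta t/2$, which is at least a constant times $q^{-3}$. Replacing $\exp(t\Delta)$ by $I+t\Delta$ affects only this constant, since $I+t\Delta=\exp(t\Delta')$ with $\|\Delta'-\Delta\|_F\le t$.

(ii) If $\delta\le c_*/q$, then $\psi'(1/q)\ge0$ in every direction. By convexity and (13), $\inf J\ge J(z,T)-\delta^2/(2c_*)$.

*The rule.* Start from $(e,\gamma I)$. Take the steps in (i) until $\delta<\tau$, and propose the current $z$. On receiving $c$, add to the list the function
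$$s(w)=c^T(w-z)+\tau^{-1/q}\|T^Tc\|,$$
and repeat.

The new function has $\rho^q=\tau$ at the current point, so it raises $J$ by $\tau/q$. By (12), $J\le\bar J+\bar k\tau/q\le6\bar J$ throughout. This justifies the use of (13), and (a) follows from (11) and $s_i(z)>0$. Since $J\ge0$, there are $O(q^3\bar J)$ steps in all. Each costs $O((n+\bar k)n^2)$ operations, which gives (c).

Just after an addition we have $\delta\le3\tau$. By (ii), each addition therefore raises $\inf J$ by at least
$$\tau/q-9\tau^2/(2c_*)=\tau/(2q).$$
In the end, $\inf J\ge\bar k\tau/(2q)$. If a point $v$ as in (b) existed, every added function would have $\rho\le\frac12$ at $(v,\gamma I)$. Then (10) and (12) would give
$$J(v,\gamma I)\le\bar J+\bar k\tau/(4q)<\bar k\tau/(2q),$$
a contradiction. □

For large $\gamma$ the bound $\bar J$ is of order $1+\sqrt{nd}/\gamma$. The next section trades the depth $\gamma$ against a step length, and this produces the exponents in $K$.

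## 6. The upper bound

Take $\theta=1/(100K)$ and $\gamma=r/(4\theta)$. Then $\bar J=O(KL)$. If $K=d$, this follows from $\kappa\preceq1$. Otherwise it follows from
$$d\ln(1+\kappa)\le d\kappa=4\theta\sqrt{nd}/r=O(\beta L\sqrt{nd}/K)=O(KL).$$

**Lemma 9.** *Given $x\in S$ and $\Gamma\ge\alpha/10$ with $G(x)\le\Gamma$, a point $x'\in S$ with $G(x')\le\Gamma/2$ can be found with one run of the rule in Lemma 8 and $O(KL^3)$ applications of Lemma 7.*

**Proof.** Let $z$ be the current proposal of the rule, and put $y=(1-\theta)x+\theta z$. By (5) and Lemma 8(a), $y_i\ge0.99\cdot\frac38-r/4$. So the ball $\mathcal B$ around $y$ lies in $\Omega$. Also $\|y-e\|_H\preceq1$. Compute $u$ by Lemma 7, with $\xi$ as specified below, and proceed as follows.

* If $F(u)\le F(x)-\theta\Gamma/4$, replace $x$ by $u$ and keep $z$. We call this a *descent*.
* Otherwise, pass $c=u-y$ to the rule and keep $x$. We call this a *cut*. If $c=0$, stop instead.

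Repeat until $\lceil2/\theta\rceil$ descents or $\bar k$ cuts have been made, and return $x$.

Suppose that $G(x)>\Gamma/2$ at the end, and hence throughout. Then fewer than $2/\theta$ descents were made. We show that every other step satisfies
$$(u-y)^T(\bar v-z)\ge r^2/(2\theta)=2\gamma r.\tag{14}$$
This excludes $c=0$. As $\|c\|\le r$, it also contradicts Lemma 8(b), and the lemma follows.

In a step that is not a descent, $G(u)>(1-\theta/2)G(x)\ge\alpha/40$. The point $p=(1-\theta)x+\theta\bar v$ has $G(p)\le(1-\theta)G(x)$, and therefore
$$F(u)-F(p)\ge\theta G(u)/2.$$
By Lemma 6(b) and (6), $\Xi(y)\preceq1+G(u)\preceq G(u)$. Let $D=N^{O(1)}\ge1$ be a bound on $\|p-u\|$, and put $t=r^2/(4D^2)$. We may fix $\xi=N^{-C}$, with $C$ absolute, so that $\xi\,\Xi(y)<t\theta G(u)/2$. Then
$$F(u+t(p-u))\le F(u)-t\theta G(u)/2<\min_{\mathcal B}F.$$
Hence $\|u-y+t(p-u)\|>r\ge\|u-y\|$. It follows that $\|u-y\|\ge r-tD\ge7r/8$ and $(u-y)^T(p-u)\ge-tD^2/2=-r^2/8$. Thus $(u-y)^T(p-y)\ge r^2/2$. Since $p-y=\theta(\bar v-z)$, this is (14). □

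**Proof of Theorem 1.** In each passage, start from $x=e$ and $\Gamma=75d$. After $O(L)$ applications of Lemma 9 we have $G(x)\le\alpha/10$. By Lemma 5, $x$ is then central for $g'$. By Lemmas 7 and 8, the passage costs $O(KL^5)$ evaluations and $K\sqrt{m+1}\,(n+m)n^2L^{O(1)}$ operations. As noted after Lemma 3, $O(\ln(N+\mu_0/\epsilon))$ passages suffice. □

## 7. The lower bound

We use a resisting oracle in the manner of Nemirovsky and Yudin [14]. The hard function is built from a nested minimum of coordinates, each smoothed on its own scale. The notation introduced here is local to this section.

Let $\bar n\ge2$ and $q\ge5\log_2\bar n$ be integers, and let $14q^2\le\bar\beta\le\bar n$. Put
$$p=\lfloor\bar\beta/(14q)\rfloor,\qquad c_0=2q/p,\qquad k=\big\lfloor\sqrt{\bar n\bar\beta}/(30q)\big\rfloor,$$
and assume $k\ge1$. Then $p\ge q$, $k\le\bar n/150$ and $k^2c_0\le\bar n/16$. Define
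$$\psi(s)=\int_0^s\max\{0,1-t^p\}^q\,dt,\qquad\Psi(a,b)=a\,\psi(b/a)\qquad(a,b>0).$$
The function $\Psi$ is $C^3$, positive, concave and nondecreasing, and $\Psi(a,b)\le\min\{a,b\}$. It equals $\psi(1)a$ for $b\ge a$. By Bernoulli's inequality,
$$\psi(s)\ge s-\frac q{p+1}s^{p+1}\qquad(s\le1).\tag{15}$$
On the simplex $\{x\in\mathbb R^{\bar n}:x>0,\ \sum x_i=\bar n\}$, and for distinct indices $i_1,\dots,i_k$, set
$$G_{k+1}=\bar n,\qquad b_j=G_{j+1}+c_0,\qquad G_j=\Psi(x_{i_j},b_j),\qquad f=-G_1-\frac1{\bar n}\sum_i\ln x_i.$$

**Lemma 10.** *The function $f$ is convex. It satisfies (1) with parameter $\bar\beta$ and with the maximum norm in place of the Euclidean norm.*

**Proof.** Each $G_j$ is concave by backward induction. Fix $x$ and $h$, and let $\eta=\|X^{-1}h\|_\infty$. Dots denote derivatives in the direction $h$. Put $a_j=x_{i_j}$ and $s_j=b_j/a_j$. Since $\Psi$ is nondecreasing and homogeneous, backward induction gives $|\dot G_j|\le\eta G_j$. Hence $|\dot s_j|\le2\eta s_j$. Omitting the index $j$, we have
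$$\ddot G=\psi'\ddot b+a\psi''\dot s^2,\qquad\dddot G=\psi'\dddot b+3\psi''\dot s\ddot b+a\psi'''\dot s^3-3\dot a\psi''\dot s^2.\tag{16}$$
Both expressions vanish at the first index with $s_j\ge1$, which exists because $s_k>1$. All indices below are smaller than that one. Put
$$P_j=\prod_{l\le j}(1-s_l^p),\qquad y_j=\frac{s_j^p}{1-s_j^p},\qquad T_j=P_{j-1}^q\,a_j|\psi''(s_j)|\dot s_j^2.$$
The first formula in (16) gives $-P_{j-1}^q\ddot G_j=\sum_{l\ge j}T_l$. Direct differentiation shows that, at $s=s_j$,
$$s|\psi''|=pq\,y_j\psi',\qquad s|\psi'''|\le(p+pq\,y_j)|\psi''|.$$
Unrolling the second formula in (16) therefore gives
$$|\dddot G_1|\le\eta\sum_jT_j\Big(6pq\sum_{l<j}y_l+2p+2pq\,y_j+3\Big)\le6pq\,\eta\sum_jT_j/P_j,$$
where we used $1+\sum_{l\le j}y_l\le1/P_j$.

The terms $T_j/P_j$ with $P_j\ge\frac12$ sum to at most $2|\ddot G_1|$. Since $T_j\le4\bar npqP_j^{q-1}\eta^2$, the other terms sum to at most $16\bar n^2pq\,2^{-q}\eta^2\le2\eta^2/\bar n$. As $\ddot f\ge|\ddot G_1|+\eta^2/\bar n$, we obtain $|\dddot G_1|\le12pq\,\eta\ddot f$. The logarithms add at most $2\eta\ddot f$, and $12pq+2\le\bar\beta$. □

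**Lemma 11.** *For every deterministic method making fewer than $k$ evaluations, the indices can be chosen so that its output $x$ has $f(x)>\inf f+1$.*

**Proof.** We may suppose that the method evaluates at $x^1,\dots,x^{k-1}$ and outputs $x^k$. Let $i_t$ be the index of the smallest coordinate of $x^t$ outside $\{i_1,\dots,i_{t-1}\}$, and let $a$ be that coordinate. Then $a\le\bar n/(\bar n-k)\le2$.

We claim that, whatever the later indices are, $b_j(x^t)>a$ for $j=k,\dots,t$. This is clear for $j=k$. If it holds for some $j>t$, then (15) gives $G_j\ge\Psi(a,a)>a-c_0$, so it holds for $j-1$.

Thus $G_t=\psi(1)x_{i_t}$ near $x^t$, and $f$ near $x^t$ is determined by $i_1,\dots,i_t$. All answers are therefore consistent with the final function. Since $G_j\le G_{j+1}+c_0$ and $G_k(x^k)\le2$, we get
$$f(x^k)\ge-2-kc_0\ge-2-\bar n/(16k).$$

Now let $\hat x$ have the value $w=\bar n/(2k)$ at $i_1,\dots,i_k$ and equal values elsewhere. Those values are at least $\frac12$. We have $c_0\le w/4$ and $w(3/4)^p\le1$, so (15) gives $\Psi(w,w/2+c_0)\ge w/2$. By backward induction, $G_1(\hat x)\ge w/2$. Hence $f(\hat x)\le1-\bar n/(4k)$, and
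$$f(x^k)-f(\hat x)\ge3\bar n/(16k)-3>1.\qquad\square$$

**Proof of Theorem 2.** Let $q=\lceil5\log_2n\rceil$ and $\bar n=\lfloor d/(196q^4)\rfloor$. If $\bar n<14q^2$, then $K\le d=O(\ln^6n)$, and there is nothing to prove when $c$ is small.

Otherwise put $\varrho=\lfloor n/\bar n\rfloor\ge196q^4$ and $\bar\beta=\min\{\bar n,\beta\sqrt\varrho\}$. Use equality constraints to make $\varrho$ copies of each variable of the simplex, and to fix any remaining variables at 1. Copying multiplies the Euclidean norm in (1) by $\sqrt\varrho$. By Lemma 10, $f_0=f$ then satisfies (A1).

Since $0<G_1\le\bar n$ and $e$ minimizes the logarithmic terms, (A2) holds with $x^0=e$ and $\mu_0=10n$. Finally,
$$\sqrt{\bar n\bar\beta}\ge\min\{\bar n,\ \beta^{1/2}(n\bar n/2)^{1/4}\},$$
which is at least a constant times $K/q^4$. So $k\ge\lfloor cK/\ln^6n\rfloor$ for small $c$. If $k\ge1$, Lemma 11 completes the proof, and otherwise the claim is empty. □

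## 8. Related smoothness conditions

It is shown in [5] that (1) holds in each of the following cases:

* for the objective of dual geometric programming, with $\beta=3$;
* for extended entropy functions with constants $\kappa_i$, with $\beta=\max\kappa_i$;
* under the condition of Monteiro and Adler with constant $T$, with $\beta=T$;
* for $C^3$ functions satisfying the scaled Lipschitz condition with constant $M$, with $\beta=2M$.

Condition (1) also holds for convex quadratics, and it is preserved by nonnegative combinations. Theorem 1 thus allows any of these functions as the objective and any number of them as constraints. For example, take a $C^3$ scaled Lipschitz objective with linear equality constraints, and assume (A2). The count $O((1+M)\sqrt n)$ per digit that follows from [5] becomes $(1+M)^{1/2}(nd)^{1/4}$, up to polylogarithmic factors, both in evaluations and in units of $n^3$ operations.

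We close with the limits of these results. Theorem 1 provides a method, and not a barrier function with a smaller parameter. For large $m$ it saves evaluations, but it may use more arithmetic than the classical method. Theorem 2 concerns deterministic methods that see the functions only through evaluations. It does not exclude faster methods for explicitly given functions, and it does not address the factor $\ln(1/\epsilon)$.
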